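Claude

*Autonomous unpublished manuscript*

Research Article

# A Short Proof of Asymptotic Optimality for Combining Multiarmed Bandit Strategies

This note gives a short, elementary proof that the $\epsilon_t$-comb algorithm of Chang and Choe selects a best strategy in the limit. The proof rests on one second-moment estimate and needs no lower bound on the probabilities of playing the arms. One correction is unavoidable. The convergence assumed of each strategy is sufficient when it is the almost sure convergence of the distributions from which the arms are actually drawn. If it concerns only the unconditional distributions, as the original notation specifies, the theorem is false. We give a two-armed counterexample to that literal version and determine the exact condition on the strategies that repairs it.

## 1. Introduction

We study a stochastic multiarmed bandit with arms $A=\{1,\dots,K\}$. Playing $a$ at time $t$ yields a bounded reward $X_{a,t}$, whose distribution depends only on $a$ and has mean $\mu_a$. The rewards available at time $t$ are independent of the past and of the player's randomization. We choose the unit of reward so that all rewards lie in an interval of length one.

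A *strategy* $\phi$ assigns a distribution over $A$ to each finite history of plays and rewards. It is *stationary* if this distribution is always the same. Let $P^\phi_a(n)$ be the unconditional probability that $\phi$ plays $a$ at its $n$th step. For a distribution $d$ over $A$, write $d\cdot\mu=\sum_a d_a\mu_a$.

Chang and Choe [1] introduced an algorithm, $\epsilon_t$-comb$(\Phi)$, that hands each play to a member $S_t$ of a finite nonempty set $\Phi$ of strategies. It is driven by exploration probabilities $\epsilon_t\in(0,1]$. We call this schedule *admissible* if $\epsilon_t\to0$ and $\sum_t\epsilon_t=\infty$. Their Theorem 1 assumes an admissible schedule, a uniform bound $P_a^\phi(n)\ge\alpha>0$, and limits $P^\phi(n)\to d^\phi$ for all $\phi\in\Phi$. It concludes that

$$
\lim_{t\to\infty}\Pr\Big\{S_t\in\arg\max_{\phi\in\Phi}\,d^\phi\cdot\mu\Big\}=1. \tag{1}
$$

The proof in [1] treats the successive arms of a strategy as independent trials with distributions $P^\phi(n)$. This does not follow from the hypotheses. Indeed, **the literal statement is false**, as Section 4 shows, so no proof of it can be given.

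Theorem 1 below proves (1), without $\alpha$, whenever the distributions that each strategy actually uses converge almost surely to $d^\phi$. Arbitrary dependence on the history is allowed. The same proof covers independent trials, the case to which the original argument applies. Theorem 2 is a supplement that is not needed for the short proof. It keeps the literal hypothesis $P^\phi(n)\to d^\phi$ and identifies what must be added to it.

## 2. Related Work

The closest work is [1], and we know of no other proof of its theorem. That proof discards an initial segment of each strategy's rewards and splits the remainder by arm. It then writes each piece as a frequency times an average. The averages are handled by the law of large numbers, which is where $\alpha$ enters, and the frequencies by Poisson's theorem for independent trials. We instead subtract from each reward its conditional mean. This removes the truncation, the splitting, the frequency analysis, and $\alpha$.

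The ingredients are classical. Sampling every alternative infinitely often and appealing to the strong law goes back to Robbins [2]. The idea underlies the $\epsilon_t$-greedy strategy [3] and the "greedy in the limit with infinite exploration" policies of Singh et al. [4]. Chang [5, Section IV] sketches it for constrained bandits with independent rewards. Centering at conditional means is the standard martingale device. Proving a strong law along the perfect squares is Rajchman's argument (see [6, Theorem 5.1.2]), which we write out in full. In Theorem 2 we count exploratory selections as in [3, Theorem 3], and we control an average at a random index by its slow variation, an idea of Anscombe [7].

Later work on combining bandit algorithms, such as [8–10], bounds the cumulative regret of other master algorithms. Of these, the algorithm of Bibaut et al. [10] is nearest to $\epsilon_t$-comb. It also explores at random times, but it compares the strategies after equal numbers of plays. We use no result from these papers.

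## 3. Algorithm and Convergence

Let $T_\phi(t)$ count the selections of $\phi$ in the first $t$ steps. Let $Y_n^\phi$ be the reward earned at its $n$th selection, and put

$$
\bar X_{\phi,n}=\frac1n\sum_{s=1}^nY_s^\phi,\qquad n\ge1.
$$

In this notation the algorithm of [1] is as follows.

*The $\epsilon_t$-comb$(\Phi)$ Algorithm*

(1) *Initialization*: put $T_\phi(0)=0$ and $\bar X_{\phi,0}=0$ for every $\phi\in\Phi$.

(2) *Loop*: for $t=1,2,\dots$,

- (2.1) find a *leader* $L_t$ maximizing $\bar X_{\phi,T_\phi(t-1)}$ over $\Phi$, using any fixed rule for ties;
- (2.2) independently of the past, *explore* with probability $\epsilon_t$ by drawing $S_t$ uniformly from $\Phi$, and otherwise take $S_t=L_t$;
- (2.3) let $S_t$ draw an arm on the basis of its own previous plays and rewards, play that arm, and update the count and average of $S_t$.

Let $q_n^\phi$ be the distribution from which $\phi$ draws its arm at its $n$th selection. It depends on the history, and its expectation is $P^\phi(n)$.

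**Theorem 1.** *Let the schedule be admissible. Suppose that, for each $\phi\in\Phi$, the sequence $q_n^\phi\cdot\mu$ converges almost surely to a possibly random limit $v^\phi$. Put $\Phi^*=\arg\max_{\phi\in\Phi}v^\phi$. Then almost surely $L_t\in\Phi^*$ for all large $t$, and*

$$
\lim_{t\to\infty}\Pr\{S_t\in\Phi^*\}=1.
$$

*In particular, (1) holds if $q_n^\phi\to d^\phi$ almost surely for each $\phi\in\Phi$.*

*Proof.* Fix $\phi$. The events "step $t$ explores and selects $\phi$" are independent, and their probabilities $\epsilon_t/|\Phi|$ have infinite sum. By the second Borel–Cantelli lemma, $T_\phi(t)\to\infty$ almost surely.

Put $D_n=Y_n^\phi-q_n^\phi\cdot\mu$, so that $|D_n|\le1$. Condition on everything that precedes the draw of the $n$th arm of $\phi$, including the current time, $q_n^\phi$, and $D_1,\dots,D_{n-1}$. The arm then has distribution $q_n^\phi$ and its reward is a fresh sample, so $D_n$ has conditional mean zero. Hence $E[D_mD_n]=0$ for $m<n$, and $\bar D_n=(D_1+\dots+D_n)/n$ satisfies $E[\bar D_n^2]\le1/n$. Therefore

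$$
E\sum_{k\ge1}\bar D_{k^2}^{\,2}\le\sum_{k\ge1}\frac1{k^2}<\infty, \tag{2}
$$

so $\bar D_{k^2}\to0$ almost surely. If $k^2\le n<(k+1)^2$, then $n-k^2\le2k$, which gives $|\bar D_n|\le|\bar D_{k^2}|+2/k$. Thus $\bar D_n\to0$ almost surely. Averaging preserves limits, so

$$
\bar X_{\phi,n}=\bar D_n+\frac1n\sum_{s=1}^nq_s^\phi\cdot\mu\longrightarrow v^\phi
\quad\text{almost surely.} \tag{3}
$$

The finitely many averages compared in step (2.1) therefore converge to the respective $v^\phi$. Consequently, almost surely, $L_t\in\Phi^*$ for all large $t$. Finally, $\Pr\{S_t\notin\Phi^*\}\le\epsilon_t+\Pr\{L_t\notin\Phi^*\}\to0$. $\square$

We remark that the proof also covers the setting used implicitly in [1], where the successive arms $J_n$ of $\phi$ are independent and their distributions tend to $d^\phi$. The sequences $Y_n^\phi-\mu_{J_n}$ and $\mu_{J_n}-E\mu_{J_n}$ are then each orthogonal and bounded by one. By the argument at (2), the averages of both tend to zero almost surely. Hence $\bar X_{\phi,n}\to d^\phi\cdot\mu$, and the last paragraph of the proof applies unchanged.

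We now return to the literal hypothesis. Suppose only that $P^\phi(n)\to d^\phi$, and put $v^\phi=d^\phi\cdot\mu$. Each strategy sees only its own history. We may therefore generate independent infinite runs of the strategies in advance and let each selection reveal the next play of the selected run (compare [11, Section 4.6]). This leaves the law of the process unchanged and makes the following a condition on $\phi$ and the bandit alone:

$$
\liminf_{n\to\infty}\bar X_{\phi,n}\ge v^\phi\quad\text{almost surely.} \tag{4}
$$

**Theorem 2.** *Consider strategies for which $P^\phi(n)\to d^\phi$.*

*(a) If every $\phi\in\Phi$ satisfies (4), then (1) holds for every admissible schedule.*

*(b) If $\phi$ violates (4), then (1) fails for $\Phi=\{\phi,\psi\}$, for some admissible schedule and some stationary strategy $\psi$ that gives every arm positive probability.*

Stationary strategies satisfy (4) by (3). So, among strategies with convergent $P^\phi(n)$, condition (4) defines the largest class that contains the stationary strategies and on whose finite subsets (1) holds for all admissible schedules.

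*Proof.* (a) Fix a best strategy $\phi$ and a strategy $\psi$ with $v^\psi<v^\phi$. Choose $\delta>0$ with $c:=v^\psi+2\delta<v^\phi$. Since $\Phi$ is finite and $\epsilon_t\to0$, it suffices to show that $\Pr\{L_{t+1}=\psi\}\to0$.

We have $E\bar X_{\psi,n}=n^{-1}\sum_{s\le n}P^\psi(s)\cdot\mu\to v^\psi$. By (4) and bounded convergence, $E(v^\psi-\bar X_{\psi,n})^+\to0$. Together these give $E(\bar X_{\psi,n}-v^\psi)^+\to0$, and so $\Pr\{\bar X_{\psi,n}>v^\psi+\delta\}\to0$.

Next, $|\bar X_{\psi,n+j}-\bar X_{\psi,n}|\le j/n$. Every average with index in $[m,4m]$ is thus within $\delta$ of one with index $m+i\lceil\delta m\rceil$, for some integer $0\le i\le3/\delta$. A union bound over these $i$ gives

$$
\lim_{m\to\infty}\Pr\{\bar X_{\psi,n}\le c\text{ for all }m\le n\le4m\}=1. \tag{5}
$$

Let $N_t$ count the exploratory selections of $\psi$ through time $t$, and take $m=\lceil EN_t/2\rceil$, which tends to infinity. With probability tending to one, the following all hold:

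- the event in (5) occurs;
- $m\le N_t<3m$, by Chebyshev's inequality and $\operatorname{Var}N_t\le EN_t$;
- $\bar X_{\phi,T_\phi(s)}>c$ for all $s\ge m$, by (4) and $T_\phi(s)\to\infty$.

On this intersection, $\psi$ cannot lead while its count lies in $[m,4m]$. Raising the count from $m$ to $4m$ would therefore take $3m$ exploratory selections, and fewer have occurred by time $t$. Hence $m\le T_\psi(t)<4m$, and $L_{t+1}\ne\psi$.

(b) Choose $c<v^\phi$ such that $\liminf_n\bar X_{\phi,n}<c$ with positive probability. The identity in (3) and the convergence $\bar D_n\to0$ hold for every strategy, so $\liminf_n\bar X_{\phi,n}\ge\min_a\mu_a$ almost surely. Thus $\min_a\mu_a<c<v^\phi\le\max_a\mu_a$. We can therefore choose a stationary $\psi$ of full support with $c<v^\psi<v^\phi$. Since $\bar X_{\psi,n}\to v^\psi$ almost surely, there is an $n_0$ for which

$$
B=\Big\{\liminf_n\bar X_{\phi,n}<c\Big\}\cap\{\bar X_{\psi,n}>c\text{ for all }n\ge n_0\}
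$$

has positive probability, say $2p$. This event does not depend on the schedule.

We build the schedule in finite stages $k=1,2,\dots$. Stage $k$ begins with at least $k$ entries equal to $1/k$. We use enough of them that, at the time $s$ of the last one, $C=B\cap\{T_\psi(s)\ge n_0\}$ has probability greater than $p$.

Suppose provisionally that all later entries are zero. On $C$, the strategy $\phi$ is then selected only finitely often. Otherwise its average would be below $c$ at some time after $s$, and $\psi$ would lead forever from then on, a contradiction. Hence $\Pr\{S_t=\psi\}>p$ for some $t>s$.

Conditioning on which steps explore shows that this probability is a polynomial in $\epsilon_{s+1},\dots,\epsilon_t$. It therefore remains above $p$ when these zeros are replaced by a small enough number in $(0,1/k]$. We make this replacement and end stage $k$ at time $t$.

The entries of stage $k$ lie in $(0,1/k]$ and sum to at least one, so the schedule is admissible. Yet $\Pr\{S_t=\psi\}>p$ at the end of every stage, so (1) fails. $\square$

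## 4. A Numerical Example

The following example can be evaluated exactly. It refutes the literal statement of [1, Theorem 1] for every admissible schedule.

Let arm 1 always pay $1$ and arm 2 always pay $0$, and take $\Phi=\{\phi,\psi\}$. The strategy $\psi$ is stationary and plays arm 1 with probability $2/3$. The strategy $\phi$ chooses its first arm by a fair coin. At each later play it uses that first arm with probability $3/4$ and the other arm with probability $1/4$. For every $n$,

$$
P^\phi(n)=\left(\tfrac12,\tfrac12\right),\qquad P^\psi(n)=\left(\tfrac23,\tfrac13\right).
$$

All the hypotheses of [1, Theorem 1] hold with $\alpha=1/4$, and (1) would say that $\Pr\{S_t=\psi\}\to1$.

For $n\ge2$, however, $q_n^\phi\cdot\mu$ equals $3/4$ or $1/4$ according to the initial coin, while $q_n^\psi\cdot\mu=2/3$. Theorem 1 applies with $\Phi^*=\{\phi\}$ in the first case and $\Phi^*=\{\psi\}$ in the second. It gives

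$$
\lim_{t\to\infty}\Pr\{S_t=\psi\}=\tfrac12.
$$

The step that fails in [1] is inequality (10) there, the application of Poisson's theorem. It would force the frequency with which $\phi$ plays arm 1 to concentrate at $1/2$. That frequency is $\bar X_{\phi,n}$, which tends to $3/4$ or $1/4$.

## 5. Concluding Remarks

The asymptotic optimality of $\epsilon_t$-comb comes from two facts: every strategy is selected infinitely often, and its rewards are orthogonal once they are centered at their conditional means. Individual arms never need to be examined. Theorem 1 therefore also admits strategies confined to subsets of $A$, which are used in [1] but excluded there by the bound $\alpha>0$.

Convergence of the unconditional distributions controls only the expected average reward, whereas the algorithm acts on the realized average. Condition (4) closes exactly this gap. As in [1], we obtain no rate of convergence, since none is assumed for the strategies.
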